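# Self-selected latent groups in functional partially linear regression: minimax rates and a gap between two and three groups

Claude

*Autonomous unpublished manuscript*

**Summary:** With $N$ families, $T$ replicates per family and $G$ latent groups, Wang, Sun and Wang (2023) estimate group-specific slope functions at the rate of a homogeneous sample of size $NT$. Their theory treats the memberships as fixed, although the model is meant to let unobserved features determine them. We determine how far their rate extends when memberships may depend on the regression errors. We assume separated groups, bounded fourth moments, independent errors that are independent of the covariates, eigenvalues of order $k^{-\chi}$, and slope coefficients $O(k^{-\nu})$. Under unrestricted selection, the pooled rate is attainable if and only if $N^{\chi+2\nu-1}=O(T)$. With three or more groups, further families do not improve the minimax rate. With two groups they do, until $\log N$ is of order $T$, and the final rate is the square of the rate for three groups. When $\log N$ is at most a small multiple of $T$, we obtain the minimax rate for every strength of selection. The lower bounds hold even if the memberships are observed, and the upper bounds do not require the error distribution to be known.

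**Key words:** Characteristic function; Functional data analysis; Latent structure; Minimax lower bound; Partial identification; Self-selection.

## 1. Introduction

Functional linear regression relates a scalar response to a random curve. Hall and Horowitz (2007) derived the minimax rate for the slope function and attained it by functional principal component analysis (FPCA). Shin (2009) added scalar covariates, and Yao et al. (2011) allowed the slope to vary over the components of a mixture.

Our work is motivated by Wang, Sun and Wang (2023), who grouped barley families by their response to salinity. They combined FPCA with the grouped least squares of Bonhomme and Manresa (2015). When $N$ grows at most like a certain power of $T$, their estimator attains the Hall–Horowitz rate for $NT$ observations, which we call the *pooled rate*. They also point to an advantage over mixture models: the grouping may be driven by covariates and unobserved features in any way.

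Unobserved features are also what the regression errors contain. A trait that moves a family into the tolerant group may also affect its measured growth. This possibility is outside the theory of Wang et al. (2023), where memberships are nonrandom, and outside refinements that allow misclassification (Dzemski and Okui, 2021). Because one label is shared by $T$ observations, the resulting bias vanishes as $T$ grows. The question is how much of it an estimator can remove by using many families.

Selection on errors has a long history (Heckman, 1979; Heckman and Honoré, 1990). Recent finite-sample results assume a known selection rule (Cherapanamjeri et al., 2023; Gaitonde and Mossel, 2024) or a Gaussian selection model (Song, 2026). Closest in spirit is Ma et al. (2024), who found logarithmic rates for a Gaussian mean under an unknown missingness mechanism. In our problem nothing is missing. The error distribution is divided into $G$ unknown parts, and each part is shifted by a different regression function.

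We derive matching lower and upper bounds for this problem under the assumptions of Section 2.3. With three or more groups, two groups can exchange their parts of the error distribution without changing the law of the data. Least squares with a capped number of principal components is then optimal. With two groups, the label can be eliminated from the characteristic function of the residuals at suitable frequencies, and this gives faster rates. To our knowledge, neither these rates nor the distinction between two and three groups has appeared before.

Several of our tools are borrowed. Cai and Jin (2010) recovered a location from the characteristic function at growing frequencies, and Delaigle and Hall (2016) exploited its positivity for an unknown error law. Bounding selection bias by a measure of dependence follows Russo and Zou (2016). We also use the median of means (Hsu and Sabato, 2016), spectral reduction of a mixture (Doss et al., 2023) and estimation by pairwise tests (Birgé, 2006).

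Section 2 gives the model, the estimators and the theory. Section 3 gives two examples, and Section 4 concludes. The proofs are in Appendices A and B.

## 2. The proposed method

### 2.1 *Motivation and model*

For $i=1,\dots,N$ and $j=1,\dots,T$, let

$$y_{ij}=\alpha_i+z_{ij}^\top\gamma+\int_I x_{ij}(t)\beta_{g_i}(t)\,dt+\epsilon_{ij},\tag{1}$$

where $g_i\in\{1,\dots,G\}$ is unobserved and $G\ge2$ is fixed and known. Write $w_{ij}=(z_{ij},x_{ij})$ and $\theta_g=(\gamma,\beta_g)$, which are elements of the Hilbert space $\mathbb R^d\times L^2(I)$.

Let $\Gamma$ and $K$ be the covariance operators of $w_{ij}$ and $x_{ij}$. Put $\|\theta\|_\Gamma^2=\langle\Gamma\theta,\theta\rangle$ and $\|h\|_K^2=\langle Kh,h\rangle$. We write $\|\cdot\|$ for Hilbert and operator norms, and $|\cdot|$, $|\cdot|_1$ and $|\cdot|_\infty$ for the Euclidean, $\ell_1$ and maximum norms of a vector.

Let $\mathbf w_i$ and $\boldsymbol\epsilon_i$ collect the covariates and errors of family $i$. The *selection rule* $p_g(\mathbf w_i,\boldsymbol\epsilon_i)=P(g_i=g\mid\mathbf w_i,\boldsymbol\epsilon_i)$ is unknown. We measure its strength by

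$$\mathcal S=\sum_{g=1}^G E\left[\operatorname{var}\{p_g(\mathbf w_i,\boldsymbol\epsilon_i)\mid\mathbf w_i\}\right]\in[0,1],$$

and assume that $\mathcal S\le\tau$. When $\tau=0$, membership may depend arbitrarily on the covariates but not on the errors. When $\tau=1$, the rule is unrestricted.

Let $\chi$ and $\nu$ be the decay exponents in (C3) below. Set

$$n=NT,\qquad a=\chi+2\nu,\qquad b=2\nu-1,\qquad L=\min(\log N,T),$$

and define four truncation levels,

$$m_1=n^{1/a},\quad m_2=(T/\tau)^{1/(a-1)},\quad m_3=(NT^2)^{1/(2a-1)},\quad m_4=(TL)^{1/(a-1)}.$$

Here $m_2=\infty$ if $\tau=0$. We use $\wedge$ and $\vee$ for minimum and maximum.

### 2.2 *Proposed estimation method*

We first remove the fixed effects. For $j\le S=\lfloor T/2\rfloor$, let $Y_{ij}=(y_{i,2j}-y_{i,2j-1})/\sqrt2$, and define $W_{ij}$ and $e_{ij}$ in the same way from $w_{ij}$ and $\epsilon_{ij}$. In vector form, $Y_i=W_i\theta_{g_i}+e_i$, where $W_i\theta=(\langle W_{ij},\theta\rangle)_{j\le S}$.

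Divide the families into four folds of size $\lfloor N/4\rfloor$, and write $\operatorname{av}_k$ for the average over fold $k$. If a step below is undefined, the estimator is set to zero.

**Algorithm 1** (least squares at level $m$).

1. In each family, average $Y_{ij}W_{ij}$ over $\lfloor S/s_0\rfloor$ disjoint blocks of size $s_0$. Let $\widehat\mu_i$ be the first block average that is within $2\delta$ of more than half of them. Join $i$ and $i'$ if $\|\widehat\mu_i-\widehat\mu_{i'}\|\le6\delta$, and take the connected components as groups. The constants $s_0$ and $\delta$ are given in Lemma 2. All later steps use these estimated labels for $g_i$.
2. Let $\widehat\Gamma=\operatorname{av}_1(S^{-1}\sum_jW_{ij}\otimes W_{ij})$, with functional block $\widehat K$. Let $V_m$ be spanned by the eigenfunctions of $\widehat K$ with eigenvalue above $m^{-\chi}/(2C_0)$, where $C_0$ is the constant in Section 2.3. Put $H_m=\mathbb R^d\times V_m$.
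3. Let $\widetilde\theta_g$ minimize $\operatorname{av}_2(1\{g_i=g\}|Y_i-W_i\theta|^2)$ over $\theta\in H_m$.

We identify $\theta\in H_m$ with its coordinates in a $\widehat\Gamma$-orthonormal basis, and define the vector $f_{ij}$ by $\langle W_{ij},\theta\rangle=f_{ij}^\top\theta$.

For two groups, part of the selection bias can be removed. With $\sigma^2=E\epsilon_{ij}^2$, the differenced errors have characteristic function

$$\psi(\omega)=|E\exp(\mathrm i\omega\epsilon_{ij}/\sqrt2)|^2\ge\max(0,1-\sigma^2\omega^2/2).\tag{2}$$

At the incorrect values $\theta_g+v_g$, the residual vector is $e_i-W_iv_{g_i}$. Suppose that $\omega\in\mathbb R^S$ depends only on $W_i$ and satisfies $\omega^\top W_i(v_1-v_2)=2\pi$. Then, for every selection rule,

$$E\left[\exp\{\mathrm i\omega^\top(e_i-W_iv_{g_i})\}\mid W_i\right]=\exp(-\mathrm i\omega^\top W_iv_1)\prod_j\psi(\omega_j).$$

The product is nonnegative, so an error in the slopes appears as a phase. The next two algorithms use this fact.

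**Algorithm 2** (two groups, $T^{1/(a-1)}<N\le T^8$). Run Algorithm 1 with $m=m_3\wedge m_4$, and put $U_i=S^{-1/2}\sum_jf_{ij}(Y_{ij}-f_{ij}^\top\widetilde\theta_{g_i})$.

1. Compute the group means $\overline U_g$ in fold 3. Let the unit vector $\widehat u$ minimize $\operatorname{av}_3\{u^\top(U_i-\overline U_{g_i})\}^2$.
2. For $t\in\mathbb R^2$, let $\widehat\Phi_t(\omega)=\operatorname{av}_4\exp\{\mathrm i\omega(\widehat u^\top U_i-t_{g_i})\}$. With $\Omega^2=\log N/(100C_0)$, let $\widehat t$ minimize, to within $1/N$,
$$Q(t)=|\operatorname{av}_4(\widehat u^\top U_i-t_{g_i})|+\sup_{|\omega|\le\Omega}\operatorname{dist}\{\widehat\Phi_t(\omega),[0,\infty)\}.$$
3. Put $\widehat\Delta_g=(\mathrm{Id}-\widehat u\widehat u^\top)\overline U_g+\widehat t_g\widehat u$, and return $\widehat\theta_g=\widetilde\theta_g+S^{-1/2}\widehat\Delta_g$.

**Algorithm 3** (two groups, $N>T^8$). Run steps 1 and 2 of Algorithm 1 at level $M=N^{1/a}$. Let $\mathcal N$ be a smallest $N^{-1}$-net of $\{\theta\in H_M:|\theta|\le N\}$. For $t=(t_1,t_2)\in\mathcal N^2$, put $r_i(t)=Y_i-W_it_{g_i}$.

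1. Let $\mathcal F$ be the set of $t\in\mathcal N^2$ with $|\operatorname{av}_2\{S^{-1}\sum_jf_{ij}r_{ij}(t)\}|\le N^{-1/3}$.
2. For $t,t'\in\mathcal N^2$, put $v=(t_1'-t_1)-(t_2'-t_2)$. Let $\omega_i=2\pi\operatorname{sgn}(W_iv)/|W_iv|_1$ if $|W_iv|_1\ge1$, and $\omega_i=0$ otherwise. Define
$$D(t,t')=\operatorname{av}_2\left[\cos\{\omega_i^\top r_i(t)\}-\cos\{\omega_i^\top r_i(t')\}\right].$$
3. Let $\widehat t$ maximize $\min_{t'\in\mathcal F}D(t,t')$ over $t\in\mathcal F$. Return the $\widehat\Gamma$-orthogonal projection $\widehat\theta_g$ of $\widehat t_g$ on $H_m$, where $m=m_3\wedge m_4$.

The estimator $\widehat\beta_g$ is the functional part of the following output. If $G=2$, $N>T^{1/(a-1)}$ and $m_2<m_3\wedge m_4$, use Algorithm 2 or 3 according to the size of $N$. Otherwise use Algorithm 1 with $m=m_1\wedge m_2$.

### 2.3 *Large sample theory*

Fix $\chi>1$ and $\nu>\chi/2+1$, so that $a>4$. Fix $C_0$ larger than a constant that depends only on $G$ and $d$. Let $\mathcal P(\tau)$ be the class of models (1) that satisfy the following assumptions.

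**(C1)** The triples $(\mathbf w_i,\boldsymbol\epsilon_i,g_i)$ are independent and identically distributed. The pairs $(w_{ij},\epsilon_{ij})$ are independent copies of a centered pair $(w,\epsilon)$, with $\epsilon$ independent of $w$. The $\alpha_i$ are arbitrary.

**(C2)** $\sigma^2\ge C_0^{-1}$, $E\epsilon^4\le C_0$, and $E\langle w,\theta\rangle^4\le C_0\|\theta\|_\Gamma^4$ for all $\theta$.

**(C3)** $K$ has an orthonormal eigenbasis $\phi_k$ with eigenvalues $C_0^{-1}k^{-\chi}\le\kappa_k\le C_0k^{-\chi}$, and $|\langle\beta_g,\phi_k\rangle|\le C_0k^{-\nu}$.

**(C4)** $|\gamma|\le C_0$, $E|z|^2\le C_0$, and $\|(c,h)\|_\Gamma^2\ge|c|^2/C_0$ for all $(c,h)\in\mathbb R^d\times L^2(I)$.

**(C5)** $q_g=P(g_i=g)\ge C_0^{-1}$, and $\|\beta_g-\beta_{g'}\|_K\ge C_0^{-1}$ for $g\ne g'$.

**(C6)** $\mathcal S\le\tau$.

Assumptions (C3)–(C5) are uniform versions of conditions in Wang et al. (2023). Assumption (C2) needs only fourth moments, but needs them in every direction. The independence in (C1) holds in the population and need not hold within a group.

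We use the distance $\rho(\widehat\beta,\beta)=\min_\varpi\max_g\|\widehat\beta_{\varpi(g)}-\beta_g\|$, where $\varpi$ ranges over permutations. Positive constants $c$ and $C$ depend only on $(G,d,\chi,\nu,C_0)$. Define

$$R_G=(NT)^{-\frac ba}+\Big(\frac\tau T\Big)^{\frac b{a-1}},\qquad G\ge3,$$

$$R_2=(NT)^{-\frac ba}+\min\left\{\Big(\frac\tau T\Big)^{\frac b{a-1}},\ (NT^2)^{-\frac b{2a-1}}+(TL)^{-\frac b{a-1}}\right\}.$$

The four terms in $R_2$ are $m_1^{-b},\dots,m_4^{-b}$. The first is the pooled rate for the squared error.

**THEOREM 1:** *For all sufficiently large $N$ and $T$ and every $\tau\in[0,1]$,*

$$\inf_{\widehat\beta}\sup_{P\in\mathcal P(\tau)}P\{\rho^2(\widehat\beta,\beta)\ge cR_G\}\ge1/4.$$

*The infimum includes estimators that observe $g_1,\dots,g_N$. If $G\ge3$ or $\log N\le T/2$, the bound holds even when the covariates and errors have known Gaussian laws.*

Since the labels may be revealed, no improvement in classification can overcome this bound. The next theorem shows that it is attained.

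**THEOREM 2:** *There is a constant $c_0\in(0,1/2]$ with the following property. Let $N,T\to\infty$, and let $\tau\in[0,1]$ and $P\in\mathcal P(\tau)$ vary arbitrarily along the sequence.*

*(i) If $\log N\le c_0T$, then $\rho^2(\widehat\beta,\beta)=O_p(R_G)$.*

*(ii) If $\tau=1$, the same bound holds with no growth condition, for the estimator computed from the first $N\wedge\lfloor\exp(c_0T)\rfloor$ families.*

Thus $R_G$ is the minimax rate in both settings, with no logarithmic gap. In particular, we can say exactly how much selection the pooled rate tolerates.

**COROLLARY 1:** *In either setting of Theorem 2, the pooled rate is attainable over $\mathcal P(\tau)$ if and only if $\tau=O(n^{1/a}/N)$. For $\tau=1$, this condition is $N=O(T^{1/(\chi+2\nu-1)})$.*

Under unrestricted selection, the pooled rate therefore requires $N=o(T^{1/3})$. The threshold is the same for every $G$, but the behavior beyond it is not. The difference is largest when the law of the data is known.

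**COROLLARY 2:** *Let $\mathcal D_G(T)$ be the supremum of $\rho^2(\beta,\beta')$ over pairs of models in $\mathcal P(1)$ that give the same joint law to the responses, covariates and labels. As $T\to\infty$,*

$$\mathcal D_2(T)\asymp T^{-2b/(a-1)},\qquad\mathcal D_G(T)\asymp T^{-b/(a-1)}\quad(G\ge3).$$

## 3. Examples

Table 1 evaluates the rates for $\chi=2$, $\nu=3$ and $\tau=1$. There are two regimes for three or more groups, and four for two groups.

**Table 1.** *Minimax rates for the squared error under unrestricted selection, with $\chi=2$ and $\nu=3$.*

| Number of families | $G=2$ | $G\ge3$ |
|---|---|---|
| $N\le T^{1/7}$ | $(NT)^{-5/8}$ | $(NT)^{-5/8}$ |
| $T^{1/7}\le N\le T^{1/7}(\log T)^{15/7}$ | $(NT^2)^{-1/3}$ | $T^{-5/7}$ |
| $T^{1/7}(\log T)^{15/7}\le N\le\exp(T)$ | $(T\log N)^{-5/7}$ | $T^{-5/7}$ |
| $N\ge\exp(T)$ | $T^{-10/7}$ | $T^{-5/7}$ |

The second example shows that the usual truncation level can lose consistency. Let $\check\beta_g$ be the unconstrained least squares estimator with family intercepts, the true labels, and the first $m\asymp n^{1/a}$ principal components of the pooled sample. This is the infeasible benchmark of Wang et al. (2023).

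**PROPOSITION 1:** *Let $G=2$, $d=0$ and $N\ge T\to\infty$. There is a sequence of models in $\mathcal P(1)$, with Gaussian covariates and errors, such that $\|\check\beta_1-\beta_1\|^2\ge cn^{\chi/a}/T$ with probability tending to one. In particular, the error diverges if $N/T^{2\nu/\chi}\to\infty$.*

For Gaussian data, the growth condition of Wang et al. (2023) allows $N$ to be any power of $T$. Proposition 1 does not contradict their results, which concern fixed labels. It shows that those results do not carry over to self-selected labels.

## 4. Conclusion

We determined the minimax cost of letting latent groups depend on the errors in functional partially linear regression. For three or more groups, the optimal response is to cap the number of principal components. For two groups, the phase of the residual characteristic function carries further information, and the proposed estimators use it at the optimal rate.

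Some questions remain. Our estimators use $\tau$ and the constants of the class, and Algorithm 3 is an exhaustive search. For small $\tau$, the upper bound is proved only when $\log N\le c_0T$. We have not studied inference on $\gamma$ or groups whose separation vanishes.

## Appendix A. Lower bounds

### A.1 *Common construction*

Take $\alpha_i=0$ and $\gamma=0$. Let $z$ be standard normal and independent of $x$, and let $\kappa_k=k^{-\chi}$. Except in Section A.5, $x$ is Gaussian and $\epsilon$ is standard normal. Let $F$ be the density of $\boldsymbol\epsilon_i$.

For an integer $m\ge1$, signs $\varsigma_k$ and a small constant $c_1$, put

$$v=c_1m^{-a/2}\sum_{k=m+1}^{2m}\varsigma_kk^{\chi/2}\phi_k,\qquad\beta^v=(\phi_1+v,\ 2\phi_1-v,\ 3\phi_1,\dots,G\phi_1).$$

These slopes, and the slopes $\beta^0$ obtained with $v=0$, satisfy (C3) and the separation in (C5). Also,

$$\rho^2(\beta^v,\beta^0)=\|v\|^2\ge c_1^2m^{-b},\qquad\lambda^2:=T\|v\|_K^2=c_1^2Tm^{1-a}.$$

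Consider one family and drop the index $i$. Put $u=(\langle x_j,v\rangle)_{j\le T}$, so that $E|u|^2=\lambda^2$ and $E|u|^4\le3\lambda^4$. With the label revealed, the data are equivalent to $(\mathbf w,g,r)$, where $r_j=y_j-\langle x_j,g\phi_1\rangle$. Under $\beta^v$, the vector $r$ equals $\boldsymbol\epsilon+u$ in group 1, $\boldsymbol\epsilon-u$ in group 2, and $\boldsymbol\epsilon$ otherwise.

We use three facts.

(a) If $m\ge m_2$, then $\lambda^2\le c_1^2\tau$. For small $c_1$, any rule with $E(p_g-1/G)^2\le C\lambda^2$ for all $g$ then satisfies (C5) and (C6).

(b) Suppose that models with slopes $\beta^0$ and $\beta^v$ give sample laws within total variation $1/2$. Then Le Cam's inequality gives the bound of Theorem 1 with $m^{-b}$ in place of $R_G$.

(c) For $m\ge8$, the Varshamov–Gilbert lemma gives at least $2^{m/8}$ sign vectors at Hamming distances at least $m/8$. The corresponding slopes have pairwise $\rho^2\ge c_1^2m^{-b}/2$. Suppose that each sample law has Kullback–Leibler divergence at most $c_1^2m$ from one fixed law. For small $c_1$ and large $m$, Fano's inequality gives the same conclusion as in (b). See Tsybakov (2009, Chapter 2).

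Let $P_0$ be the model with slopes $\beta^0$ and independent uniform labels. With the same rule and slopes $\beta^v$, the divergence from $P_0$ is $N\lambda^2/2$. This is at most $c_1^2m$ for $m=\lceil m_1\rceil$, so (c) gives the classical bound $m_1^{-b}$. This settles $\tau=0$, and we now take $\tau>0$.

### A.2 *Three or more groups*

Take $m=\lceil m_2\rceil$ and define

$$p_1(e)=\frac{F(e)\wedge F(e-u)}{G\,F(e)},\qquad p_2(e)=\frac{F(e)\wedge F(e+u)}{G\,F(e)}.$$

The other groups share $1-p_1-p_2$ equally. For $g=1,2$, we have $0\le1-Gp_g(e)\le|u^\top e|+|u|^2/2$, so (a) applies.

The first model has this rule and slopes $\beta^0$. The second has slopes $\beta^v$, with $p_1$ and $p_2$ interchanged. Given $\mathbf w$, its subdensities of $r$ in groups 1 and 2 are

$$F(r-u)p_2(r-u)=F(r)p_1(r),\qquad F(r+u)p_1(r+u)=F(r)p_2(r).$$

The other groups are unchanged. The two models thus have the same law, and (b) gives the bound $m_2^{-b}$. This proves Theorem 1 for $G\ge3$.

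For $G=2$, we have $R_2\asymp m_1^{-b}+(m_2\vee m_3)^{-b}+(m_2\vee m_4)^{-b}$. It remains to obtain the last two terms. Write $\ell(\zeta)=1/\{1+\exp(-\zeta)\}$.

### A.3 *Two groups: the direction of selection*

Take $m=\lceil m_2\vee m_3\rceil$, slopes $\beta^v$ and $p_1(e)=\ell(-2u^\top e)$. Since $|p_1(e)-1/2|\le|u^\top e|/2$, fact (a) applies.

The likelihood ratio of one family with respect to $P_0$ is $2F(\boldsymbol\epsilon)p_1(\boldsymbol\epsilon)/F(\boldsymbol\epsilon+u)$ in group 1 and $2F(\boldsymbol\epsilon)p_2(\boldsymbol\epsilon)/F(\boldsymbol\epsilon-u)$ in group 2. Both equal $\exp(|u|^2/2)/\cosh(u^\top\boldsymbol\epsilon)$. Since $\log\cosh s\ge s^2/2-s^4/12$, the divergence of the sample is at most

$$NE|u|^4/4\le N\lambda^4=c_1^4NT^2m^{2-2a}\le c_1^4m.$$

Fact (c) gives the bound $(m_2\vee m_3)^{-b}$.

### A.4 *Two groups: the sign of selection*

Compare slopes $\beta^0$ and rule $p_1=p$ with slopes $\beta^v$ and rule $p_1=1-p$. Put $h=Fp$ and

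$$\mathcal E(e)=h(e)+h(e+u)-F(e).\tag{3}$$

Given $\mathbf w$, the subdensities of $r$ in the two models differ by $\mathcal E(r-u)$ in group 1 and by $-\mathcal E(r)$ in group 2. The conditional total variation distance for one family is therefore $\int|\mathcal E|$. The next lemma makes it exponentially small. Let $\varphi$ be the density of a standard normal variable $Z$.

**LEMMA 1:** *For $0<t\le1$, there is a function $\Pi_t:\mathbb R\to[0,1]$ such that $|\Pi_t(s)-1/2|\le t(|s|+1)$ and*

$$|\varphi(s)\Pi_t(s)+\varphi(s+t)\Pi_t(s+t)-\varphi(s)|\le3\exp(-1/t^2)\varphi(s).$$

*Proof.* On the strip $|\operatorname{Im}\zeta|\le\pi/2$, the number $\exp(-\zeta)$ has nonnegative real part. Hence $\ell(\zeta)$ and $1-\ell(\zeta)=\ell(-\zeta)$ are analytic there, with nonnegative real part and modulus at most one. Put $A=\pi/(2t)$ and

$$\Pi_t(s)=\int_{-A}^A\ell\{t(s+\mathrm iy)\}\varphi(y)\,dy.$$

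This is real by conjugate symmetry, and it lies in $[0,1]$. It is $t$-Lipschitz because $|\ell'|=|\ell(1-\ell)|\le1$. Moreover, $\Pi_t(0)=P(|Z|\le A)/2$ and $P(|Z|>A)\le1/A\le t$. This proves the first claim.

For $\zeta=s+\mathrm iy$, we have $2\pi\varphi(s)\varphi(y)=\exp(\zeta^2/2-s\zeta)$. Use this identity at $s+t$, together with $\exp(-t\zeta)\ell(t\zeta)=1-\ell(t\zeta)$, to obtain

$$\varphi(s+t)\Pi_t(s+t)=\frac1{2\pi\mathrm i}\int_{s+t-\mathrm iA}^{s+t+\mathrm iA}\exp(\zeta^2/2-s\zeta)\{1-\ell(t\zeta)\}\,d\zeta.$$

Move the path to $\operatorname{Re}\zeta=s$. The new vertical segment contributes $\varphi(s)\{P(|Z|\le A)-\Pi_t(s)\}$. The two horizontal segments have length $t$, and on them the integrand has modulus at most $\exp\{(t^2-s^2-A^2)/2\}$. The quantity to be bounded is thus at most

$$\varphi(s)\left[P(|Z|>A)+t(2/\pi)^{1/2}\exp\{(t^2-A^2)/2\}\right]\le3\exp(-A^2/2)\varphi(s).$$

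Finally, $A^2/2\ge1/t^2$. ∎

Suppose that $\log N\le T/2$, and take $m=\lceil m_2\vee m_4\rceil$, so that $\lambda^2\le c_1^2/\log N$. Let $p(e)=\Pi_{|u|}(u^\top e/|u|)$ if $0<|u|\le2\lambda$, and $p=1/2$ otherwise. By Lemma 1, fact (a) applies.

The variable $T|u|^2/\lambda^2$ is chi-squared with $T$ degrees of freedom, so $P(|u|>2\lambda)\le\exp(-0.8T)$. By (3) and Lemma 1, the total variation distance between the sample laws is at most

$$3N\exp\{-1/(4\lambda^2)\}+N\exp(-0.8T).$$

For small $c_1$, this tends to zero as $N,T\to\infty$. Fact (b) gives the bound $(m_2\vee m_4)^{-b}$.

### A.5 *Two groups: exact nonidentification*

We now choose an error law for which (3) vanishes. Let $\Upsilon$ be an even probability density whose Fourier transform is smooth and supported in $[-1,1]$. Let $F_0(s)\propto(1+|s|)^{-6}$, and let $\epsilon$ have density $F_1=\Upsilon*F_0$. This law is centered and has a finite fourth moment.

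Eight integrations by parts in the inversion formula give $|\Upsilon^{(k)}(s)|\le C(1+k)^8(1+|s|)^{-8}$. Also,

$$(1+|y|)^{-6}\le F_0(s-y)/F_0(s)\le(1+|y|)^6.$$

Hence $F_1\ge cF_0$ and $|F_1^{(k)}|\le C(1+k)^8F_0$. It follows that $|F_1^{(k)}|\le B^kF_1$ for all $k\ge1$ and an absolute constant $B$.

Take $m=\lceil m_2\vee T^{2/(a-1)}\rceil$. Replace the Gaussian $x$ by

$$x+(\operatorname{sgn}Z-Z)Kv/\|v\|_K,\qquad Z=\langle x,v\rangle/\|v\|_K.$$

This turns one independent standardized Gaussian coordinate into a random sign, and so preserves $K$ and (C2). Now $|u_j|=\|v\|_K$ for every $j$, so $|u|=\lambda$ and $|u|_1\le c_1$. Choose $c_1\le1/(5B)$.

Write $\ell(-s)=\sum_kl_ks^k$. Then $l_0=1/2$, and $|l_k|\le1$ by Cauchy's estimate on the unit disc. With $F(e)=\prod_jF_1(e_j)$, define

$$h=\sum_{k\ge0}l_k(u^\top\nabla)^kF,\qquad p=h/F.$$

Since $|(u^\top\nabla)^kF|\le(B|u|_1)^kF\le5^{-k}F$, we have $1/4\le p\le3/4$. The same bound lets us expand each term of $h(e+u)$ in its Taylor series and rearrange. The identity $\{1+\exp(s)\}\ell(-s)=1$ then gives $h(e)+h(e+u)=F(e)$.

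To check (C6), expand $(u^\top\nabla)^kF/F$ as a sum over $k$-tuples of indices. Only tuples containing $j$ depend on $e_j$. Changing $e_j$ therefore changes $p$ by at most

$$\sum_{k\ge1}2kB^k|u_j||u|_1^{k-1}\le C|u_j|.$$

The Efron–Stein inequality gives $\mathcal S\le C\lambda^2\le\tau$ for small $c_1$.

By (3), the two models have the same law. If $\log N>T/2$, then $m\asymp m_2\vee m_4$, and (b) completes the proof of Theorem 1. ∎

## Appendix B. Upper bounds and consequences

### B.1 *Labels and principal components*

**LEMMA 2:** *There are constants $s_0$, $\delta$ and $c_0\le1/2$ such that step 1 of Algorithm 1 recovers the partition with probability tending to one when $N,T\to\infty$ and $\log N\le c_0T$.*

*Proof.* Put $\mu_g=\Gamma\theta_g$. For $g\ne g'$, we have $\langle\mu_g-\mu_{g'},\theta_g-\theta_{g'}\rangle\ge C_0^{-2}$ and $\|\theta_g-\theta_{g'}\|\le3C_0$. Hence $\|\mu_g-\mu_{g'}\|\ge13\delta$ with $\delta=1/(39C_0^3)$.

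For each fixed $g$, the variables $(\langle W_{ij},\theta_g\rangle+e_{ij})W_{ij}$ are independent, with mean $\mu_g$ and bounded second moment. Choose $s_0$ so that a block average is within $\delta$ of $\mu_g$ with probability at least $3/4$. By Hoeffding's inequality, more than half of the blocks have this property for every $i$ and every $g$, except with probability $NG\exp(-\lfloor S/s_0\rfloor/8)$. This tends to zero for small $c_0$.

The event covers $g=g_i$, whatever the selection rule. On it, $\|\widehat\mu_i-\mu_{g_i}\|\le3\delta$ for all $i$. Two families are then joined exactly when their labels agree. ∎

It is therefore enough to analyze the algorithms with the true labels, under each of the $G!$ fixed numberings. We condition on fold 1 and put $\Sigma=E(f_{ij}f_{ij}^\top)$.

**LEMMA 3:** *Let $1\le m\le n^{1/a}$.*

*(i) With probability tending to one, $\dim H_m\le Cm$ and $\|\theta\|^2\le Cm^\chi\|\theta\|_\Gamma^2$ on $H_m$. Moreover, $\|\Sigma-\mathrm{Id}\|=O_p(n^{-1/a})$.*

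*(ii) There are $\theta_g^m\in H_m$, depending on the data only through fold 1, such that $\|\theta_g^m-\theta_g\|^2=O_p(m^{-b})$ and $\|\theta_g^m-\theta_g\|_\Gamma^2=O_p(m^{1-a})$.*

*Proof.* By (C2), $E\|w\|^4\le C(\operatorname{tr}\Gamma)^2$, so $\|\widehat\Gamma-\Gamma\|=O_p(n^{-1/2})$. Since $\nu>\chi/2+1$, we have $m^\chi n^{-1/2}\le n^{-1/a}$. Put $\vartheta=m^{-\chi}/(2C_0)$. Then $\|\widehat K-K\|\le\vartheta/2$ with probability tending to one.

On this event, Weyl's inequality gives the dimension bound, and $\|h\|_K^2\ge\vartheta\|h\|^2/2$ on $V_m$. By (C4) and the triangle inequality, $\|(c,h)\|_\Gamma^2\asymp|c|^2+\|h\|_K^2$. This gives the norm inequality. It follows that $\widehat\Gamma$ and $\Gamma$ agree as quadratic forms on $H_m$ up to a relative error $O_p(m^\chi n^{-1/2})$, which proves (i).

Let $\widehat P$ be the orthogonal projection on $V_m$. For $k\le m$, the operator $\kappa_k-\widehat K$ is at least $\kappa_k/2$ on $V_m^\perp$. Since $(\kappa_k-\widehat K)\phi_k=(K-\widehat K)\phi_k$,

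$$\|(\mathrm{Id}-\widehat P)\phi_k\|\le2\|(\widehat K-K)\phi_k\|/\kappa_k.\tag{4}$$

By (C2), $E\|(\widehat K-K)\phi_k\|^2\le C\kappa_k/n$. Put $\beta_g^m=\sum_{k\le m}\langle\beta_g,\phi_k\rangle\phi_k$. Then

$$E\|(\mathrm{Id}-\widehat P)\beta_g^m\|\le Cn^{-1/2}\sum_kk^{\chi/2-\nu}\le Cn^{-1/2}.$$

Take $\theta_g^m=(\gamma,\widehat P\beta_g^m)$. Part (ii) follows from the tail bounds implied by (C3) and from $n^{-1}\le m^{-a}$. ∎

We now work on the event that the bounds in (i) hold and the eigenvalues of $\Sigma$ lie in $[1/2,2]$. By Lemma 3, any $\widehat\theta_g\in H_m$ satisfies

$$|\widehat\theta_g-\theta_g^m|^2=O_p(m^{1-a})\quad\Longrightarrow\quad\|\widehat\theta_g-\theta_g\|^2=O_p(m^{-b}).\tag{5}$$

We verify the left side of (5) for each algorithm.

### B.2 *Algorithm 1*

Put $\Sigma_i=S^{-1}\sum_jf_{ij}f_{ij}^\top$ and $A_g=\operatorname{av}_2(1\{g_i=g\}\Sigma_i)$. For unit $u$, (C2) gives $E|u^\top(\Sigma_i-\Sigma)u|\le CS^{-1/2}$. Thus $1\{g_i=g\}(\Sigma_i-\Sigma)$ has a mean of operator norm at most $CS^{-1/2}$. Its fold average differs from that mean by $O_p(mn^{-1/2})$ in Frobenius norm. Consequently,

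$$\|A_g-q_g\mathrm{Id}\|=o_p(1).\tag{6}$$

Let $\xi_i=S^{-1/2}\sum_jf_{ij}e_{ij}$. The normal equations are

$$A_g(\widetilde\theta_g-\theta_g^m)=S^{-1/2}\operatorname{av}_2(1\{g_i=g\}\xi_i)+\operatorname{av}_2\Big(1\{g_i=g\}S^{-1}\sum_jf_{ij}\langle W_{ij},\theta_g-\theta_g^m\rangle\Big).$$

By the Cauchy–Schwarz inequality, the squared norm of the last term is at most

$$\|A_g\|\operatorname{av}_2\{S^{-1}|W_i(\theta_g-\theta_g^m)|^2\}=O_p(m^{1-a}).\tag{7}$$

Since $E(\xi_i\mid\mathbf w_i)=0$, every unit $u$ satisfies

$$|E(1\{g_i=g\}u^\top\xi_i)|=\left|E[\{p_g-E(p_g\mid\mathbf w_i)\}u^\top\xi_i]\right|\le C\tau^{1/2}.$$

The fold average of $1\{g_i=g\}\xi_i$ differs from its mean by $O_p\{(m/N)^{1/2}\}$. Hence

$$|\widetilde\theta_g-\theta_g^m|^2=O_p(\tau/T+m/n+m^{1-a}).\tag{8}$$

For $m=m_1\wedge m_2$, the right side is $O_p(m^{1-a})$, as (5) requires.

### B.3 *Algorithm 2*

In this range, $m=m_3\wedge m_4$ satisfies $T^{1/(a-1)}\le m\le N\wedge n^{1/a}$. Also $m=O(T^{1/3})$, because $L\le8\log T$ and $a>4$. By (8) and Lemma 3, both $|\widetilde\theta_g-\theta_g^m|^2$ and $\|\widetilde\theta_g-\theta_g\|_\Gamma^2$ are $O_p(1/T)$.

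Condition also on fold 2. In folds 3 and 4, write

$$U_i=\Delta_{g_i}+\xi_i+\zeta_{i,g_i},\qquad\Delta_g=S^{1/2}E(f_{ij}\langle W_{ij},\theta_g-\widetilde\theta_g\rangle),$$

where $\zeta_{i,g}=S^{-1/2}\sum_jf_{ij}\langle W_{ij},\theta_g-\widetilde\theta_g\rangle-\Delta_g$. By (C2),

$$E|\zeta_{i,g_i}|^2\le\sum_gE|\zeta_{i,g}|^2=O_p(m/T)=O_p(T^{-2/3}).\tag{9}$$

Put $\eta=(m/N)^{1/2}+1/L\le2$, and note that $T^{-1/3}+n^{-1/a}=O(\eta)$.

*Step 1: directions orthogonal to $\widehat u$.* The vectors $s_g=E(\xi_i\mid g_i=g)$ have bounded norm, and $q_1s_1+q_2s_2=0$. Hence $\sum_gq_gs_gs_g^\top=ss^\top$ with $s=(q_1/q_2)^{1/2}s_1$.

The group means in fold 3 satisfy $|\overline\xi_g-s_g|=O_p\{(m/N)^{1/2}\}$. Uniformly over unit $u$, therefore,

$$V(u):=\operatorname{av}_3\{u^\top(\xi_i-\overline\xi_{g_i})\}^2=\operatorname{av}_3(u^\top\xi_i)^2-(u^\top s)^2+O_p(\eta).$$

We use the following result of Oliveira (2016, Theorem 1.1). Let $\xi_1,\dots,\xi_k$ be independent copies of $\xi\in\mathbb R^p$ with $\{E(u^\top\xi)^4\}^{1/2}\le hE(u^\top\xi)^2$ for all $u$. Then, for an absolute constant $C$ and with probability at least $1-\delta'$, every $u$ satisfies

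$$\frac1k\sum_{i=1}^k(u^\top\xi_i)^2\ge\left[1-Ch\Big\{\frac{p+2\log(2/\delta')}k\Big\}^{1/2}\right]E(u^\top\xi)^2.$$

In our case $h$ is bounded by (C2), and $E(\xi_i\xi_i^\top)=\sigma^2\Sigma$. Thus $V(\widehat u)\ge\sigma^2-(\widehat u^\top s)^2-O_p(\eta)$.

Let $u_0=s/|s|$, or any unit vector if $s=0$. Chebyshev's inequality gives $V(u_0)\le\sigma^2-|s|^2+O_p(\eta)$. The definition of $\widehat u$ and (9) give $V(\widehat u)^{1/2}\le V(u_0)^{1/2}+O_p(T^{-1/3})$. Together these imply $|s|^2-(\widehat u^\top s)^2=O_p(\eta)$. Since $s_1$ and $s_2$ are bounded multiples of $s$,

$$|(\mathrm{Id}-\widehat u\widehat u^\top)(\overline U_g-\Delta_g)|^2=O_p(\eta).\tag{10}$$

*Step 2: the direction $\widehat u$.* Condition also on fold 3, and put $t_g^0=\widehat u^\top\Delta_g$. The variable $\widehat u^\top\xi_i$ is a sum of independent symmetric terms. For large $T$ and $|\omega|\le\Omega$, its characteristic function satisfies

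$$\Phi(\omega)\ge(1-\sigma^2\omega^2/S)^S\ge\exp(-2\sigma^2\omega^2)\ge N^{-1/50}.$$

The process $\operatorname{av}_4\exp(\mathrm i\omega\widehat u^\top\xi_i)-\Phi(\omega)$ vanishes at zero, and its derivative has second moment at most $C/N$. Integrating the derivative, and using (9) and $N\le T^8$, gives

$$\sup_{|\omega|\le\Omega}|\widehat\Phi_{t^0}(\omega)-\Phi(\omega)|=O_p\{\Omega(N^{-1/2}+T^{-1/3})\}=O_p(N^{-1/25}).$$

Hence $Q(t^0)$ and $Q(\widehat t)$ are $O_p(N^{-1/25})$. Put $h_g=t_g^0-\widehat t_g$, and let $\widehat q_g$ be the group proportions in fold 4. The first term of $Q$ shows that $\overline h=\widehat q_1h_1+\widehat q_2h_2=O_p(N^{-1/25})$.

Suppose that $|h_1-h_2|\ge2\pi/\Omega$, and take $\omega=2\pi/(h_1-h_2)$. Then

$$\widehat\Phi_{\widehat t}(\omega)=\exp(\mathrm i\omega h_1)\widehat\Phi_{t^0}(\omega),\qquad\omega h_1=2\pi\widehat q_2+\omega\overline h=2\pi q_2+o_p(1).$$

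As $q_2$ is bounded away from zero and one, this forces $Q(\widehat t)\ge cN^{-1/50}-O_p(N^{-1/25})$. That event has probability tending to zero. Therefore $h_g^2=O_p(1/L)$, and (10) gives $|\widehat\Delta_g-\Delta_g|^2=O_p(\eta)$.

*Step 3: conclusion.* We have

$$S^{-1/2}\Delta_g=\Sigma(\theta_g^m-\widetilde\theta_g)+E(f_{ij}\langle W_{ij},\theta_g-\theta_g^m\rangle).$$

Lemma 3 now gives

$$|\widehat\theta_g-\theta_g^m|^2=O_p(\eta/T+n^{-2/a}/T+m^{1-a}).$$

Since $m\le m_3\wedge m_4$, we have $\eta/T\le2m^{1-a}$. Thus (5) applies.

### B.4 *Algorithm 3*

Here $m\le T^{2/(a-1)}\le M\le N^{1/4}$ and $L=\log N$. Lemma 3 and (6) apply at level $M$. There is thus $t^*\in\mathcal N^2$, depending only on fold 1, with $\|t_g^*-\theta_g\|_\Gamma=O_p(N^{-3/8})$.

The pooled noise $S^{-1/2}\operatorname{av}_2\xi_i$ is $O_p\{(M/n)^{1/2}\}=O_p(N^{-3/8})$. Together with the argument for (7), this shows that $t^*\in\mathcal F$ with probability tending to one.

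For $t\in\mathcal N^2$, put $v_g=t_g-t_g^*$, $v=v_1-v_2$ and $\overline v=q_1v_1+q_2v_2$. Then $v_1=\overline v+q_2v$ and $v_2=\overline v-q_1v$.

*Step 1: eliminating the labels.* We have $\omega_i^\top W_iv\in\{0,2\pi\}$ and $|\omega_i|_\infty\le2\pi$. The $i$th summand of $D(t^*,t)$ therefore differs from

$$\cos(\omega_i^\top e_i)-\cos(\omega_i^\top e_i-\omega_i^\top W_iv_1)\tag{11}$$

by at most $4\pi\sum_g|W_i(\theta_g-t_g^*)|_1$. This bound does not depend on $t$, and its fold average is $O_p(TN^{-3/8})=O_p(N^{-1/4})$.

Expression (11) does not involve $g_i$. By (2), its expectation is

$$J(t)=E\Big[\{1-\cos(\omega_i^\top W_iv_1)\}\prod_j\psi(\omega_{ij})\Big],$$

and the integrand is nonnegative. Since $\log|\mathcal N|\le CM\log N$, Hoeffding's inequality and a union bound give

$$\max_{t\in\mathcal N^2}|D(t^*,t)-J(t)|=O_p(N^{-1/4}).$$

The score $D$ is antisymmetric. When $t^*\in\mathcal F$, the definition of $\widehat t$ yields

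$$-D(t^*,\widehat t)=D(\widehat t,t^*)\ge\min_{t\in\mathcal F}D(t^*,t)\ge-O_p(N^{-1/4}).$$

Consequently, $J(\widehat t)=O_p(N^{-1/4})$.

*Step 2: a lower bound for $J$.* We claim that, for suitable constants $B$ and $c_2$ and large $T$,

$$|v|\ge B(TL)^{-1/2}\ \text{ and }\ |\overline v|\le c_2|v|\quad\Longrightarrow\quad J(t)\ge cN^{-1/8}.\tag{12}$$

By (C2) and Hölder's inequality, $E|f_{ij}^\top v|\ge c|v|$. By the Chebyshev and Markov inequalities, with probability at least $1/2$,

$$|W_iv|_1\ge cS|v|\qquad\text{and}\qquad|W_i\overline v|_1\le8S|\overline v|.$$

On this event, for large $B$, we have $|W_iv|_1\ge1$ and $|\omega_i|_\infty\le CB^{-1}(L/T)^{1/2}\le C/B$. Then (2) gives

$$\prod_j\psi(\omega_{ij})\ge\exp(-\sigma^2S|\omega_i|_\infty^2)\ge\exp(-CL/B^2)\ge N^{-1/8}.$$

On the same event, $|\omega_i^\top W_iv_1-2\pi q_2|=|\omega_i^\top W_i\overline v|\le Cc_2$. For small $c_2$, this gives $1-\cos(\omega_i^\top W_iv_1)\ge c$, which proves (12).

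*Step 3: conclusion.* Take $t=\widehat t$. Since $\widehat t$ and $t^*$ belong to $\mathcal F$, we have $|A_1v_1+A_2v_2|\le2N^{-1/3}$. By (6),

$$|\overline v|\le o_p(1)|v|+O_p(N^{-1/3}).$$

Now $N^{-1/3}=o\{(TL)^{-1/2}\}$, so Step 1 and (12) show that $|v|<B(TL)^{-1/2}$ with probability tending to one. Hence

$$\|\widehat t_g-\theta_g\|_\Gamma^2=O_p\{1/(TL)\}=O_p(m^{1-a}).$$

Since $\theta_g^m\in H_m\subset H_M$, projection gives $|\widehat\theta_g-\theta_g^m|^2\le|\widehat t_g-\theta_g^m|^2=O_p(m^{1-a})$. Thus (5) applies.

### B.5 *Proofs of the remaining statements*

*Proof of Theorem 2.* By passing to subsequences, we may assume that one algorithm is used throughout.

Algorithm 1 has squared error $O_p(m_1^{-b}+m_2^{-b})$. This is $O_p(R_G)$ if $G\ge3$ or $m_2\ge m_3\wedge m_4$. It is also $O_p(R_G)$ if $N\le T^{1/(a-1)}$, because then $m_2\ge m_1$.

In the remaining case, Algorithms 2 and 3 have squared error $O_p\{(m_3\wedge m_4)^{-b}\}=O_p(R_2)$. This proves (i).

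For $\tau=1$, the order of $R_G$ is the same for all $N\ge\lfloor\exp(c_0T)\rfloor$. This proves (ii). ∎

*Proof of Corollary 1.* The relation $m_1=O(m_2)$ is equivalent to $\tau=O(n^{1/a}/N)$. The relation $m_1=O(m_3)$ is equivalent to $N=O(n^{1/a})$, which implies the former because $\tau\le1$. Hence, for every $G\ge2$, $R_G=O(m_1^{-b})$ if and only if $\tau=O(n^{1/a}/N)$. Theorems 1 and 2 complete the proof. ∎

*Proof of Corollary 2.* Sections A.2 and A.5 with $\tau=1$ give the lower bounds.

For the upper bounds, take any sequence of pairs of models with the same law, and put $N=\lceil\exp(T)\rceil$. The estimator of Theorem 2(ii) has the same distribution under both models, and is within $O_p(R_G^{1/2})$ of each set of slopes. The triangle inequality gives $\rho^2(\beta,\beta')=O(R_G)$, which is the stated order. ∎

*Proof of Proposition 1.* Use the Gaussian laws and the slopes $\beta^0$ of Section A.1, and put $k=\lfloor m/2\rfloor$. Assign a family to group 1 exactly when its sample covariance between $\langle x_{ij},\phi_k\rangle$ and $\epsilon_{ij}$ is positive. By symmetry of the errors, the label is uniform and independent of the covariates.

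An orthogonal transformation that removes the family mean leaves $T-1$ independent copies of $(x,\epsilon)$. Let $\widehat K_1$ and $\widehat c$ be the averages of $x\otimes x$ and $x\epsilon$ over these copies in group 1. Then $\|\widehat K_1-K\|=O_p(n^{-1/2})$, and the same holds for the pooled sample covariance $\widehat K$.

Selection does not affect the scores other than the $k$th. The central limit theorem and uniform integrability therefore give

$$\widehat c=c_*\phi_k+O_p(n^{-1/2}),\qquad c_*\sim\{2\kappa_k/(\pi T)\}^{1/2}.$$

We have $n^{-1/2}=o(\kappa_k)$ because $\chi/a<1/2$. Since $N\ge T$, it follows that $n^{-1/2}=o(c_*)$.

Let $h$ be the projection of $\phi_k$ on the first $m$ eigenfunctions of $\widehat K$. Since $\kappa_{m+1}\le2^{-\chi}\kappa_k$, the remaining eigenvalues of $\widehat K$ are below $\kappa_k/2$ with probability tending to one. The argument for (4) gives $\|h-\phi_k\|=o_p(1)$. Also,

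$$\|\widehat K_1h\|\le\|\widehat K\phi_k\|+\|\widehat K_1-\widehat K\|=\kappa_k\{1+o_p(1)\}.$$

The normal equation in the direction $h$ is

$$\langle\check\beta_1-\beta_1,\widehat K_1h\rangle=\langle\widehat c,h\rangle=c_*\{1+o_p(1)\}.$$

Hence $\|\check\beta_1-\beta_1\|^2\ge\{2/\pi+o_p(1)\}/(T\kappa_k)$. Since $\kappa_k\asymp n^{-\chi/a}$, the result follows. ∎
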